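\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\def\proof{\noindent{\em Proof.} }
\def\qed{\hfill$\Box$\medskip}
\def\C{{\cal C}}
\def\D{{\cal D}}
\def\F{{\cal F}}
\def\SOL{\mathit{SOL}}
\def\LAYER{\mathit{LAYER}}
\def\slack{\mathit{slack}}

\begin{document}

\title{On the Number of Second-Best Abductive Explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Once all subset-minimal explanations of a problem of abduction are discarded,
other explanations become minimal. We ask how few these second-best
explanations can be. For set-covering theories and theories in DNF, if $N$ is
the size of the problem plus the number of its second-best explanations, the
best ones are at most $N^{O(\sqrt{\log N/\log\log N})}$, and this exponent is
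attained up to a constant factor. The same holds for $k$-th best explanations
with $2\le k\le(\log N)^{1/2-\varepsilon}$, for every fixed $\varepsilon>0$.
Combined with a recent duality test, the bound gives an algorithm for finding
another $k$-th best explanation of such theories. For fixed $k\ge2$ its
exponent is optimal under the Exponential Time Hypothesis. For definite Horn
theories the best explanations can instead be exponentially more numerous than
the second-best.
\end{abstract}

\sloppy
\section{Introduction}

Abduction looks for sets of hypotheses that account for some observed
manifestations. Suppose that a patient has fever and a rash, that flu causes
fever, that an allergy causes a rash, and that measles causes both. The
explanations without superfluous hypotheses are $\{\mbox{measles}\}$ and
$\{\mbox{flu},\mbox{allergy}\}$. If both turn out to be wrong, the next
candidates are $\{\mbox{measles},\mbox{flu}\}$ and
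$\{\mbox{measles},\mbox{allergy}\}$. Liberatore and Schaerf~\cite{libe-scha}
call such candidates second-best explanations: they are minimal among those
that remain.

Every second-best explanation is a best one plus a hypothesis, so the
second-best are never many more than the best. The converse is unclear. In the
example, $\{\mbox{flu},\mbox{allergy}\}$ is contained in no second-best
explanation, because adding measles makes two hypotheses redundant at once. A
best explanation may thus leave no trace among the second-best. This article
asks how many can disappear in this way. The answer also tells what it costs to
reach the second-best explanations by way of the best.

Eiter and Gottlob~\cite{eite-gott} classified the decision problems about best
explanations, and Eiter and Makino~\cite{eite-maki} studied their enumeration
from Horn theories. Liberatore and Schaerf~\cite{libe-scha} classified checking
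and relevance for second-best explanations, and proposed $k$-th best
explanations for further study. In the set-covering model of Reggia, Nau and
Wang~\cite{regg-etal}, to which the example belongs, the best explanations are
the minimal transversals of a hypergraph. Listing them is tied to testing
monotone duality~\cite{bioc-ibar}, which Fredman and
Khachiyan~\cite{fred-khac} did in time $N^{o(\log N)}$. The complexity of this
test was determined in 2026. Write
\[
\lambda(N)=\sqrt{\log N/\log\log N}.
\]
Kobayashi, Kurita and Wasa~\cite{koba-etal} excluded time $N^{o(\lambda(N))}$
under the Exponential Time Hypothesis (ETH), and a later
preprint~\cite{dual-test} achieved time $N^{O(\lambda(N))}$. Inequalities
between the numbers of minimal true and maximal false points are known for
special monotone properties~\cite{boro-etal}. We know of none that bounds the
minimal transversals by the transversals that come after them.

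The difference from duality testing is the following:

\begin{itemize}
\item a duality test receives some transversals, and decides whether {\em any}
transversal contains none of them;
\item here the given transversals are not minimal, so such transversals exist,
and the question is {\em how many} they are.
\end{itemize}

For set-covering theories and theories in disjunctive normal form (DNF), we
prove that the best explanations are at most $N^{O(\lambda(N))}$, where $N$ is
the size of the problem plus the number of second-best explanations
(Theorem~\ref{upper}). Some set-covering problems reach $N^{\Omega(\lambda(N))}$
(Theorem~\ref{lower}). Neither result rests on a complexity assumption. Both
extend to $k$-th best explanations for $2\le k\le(\log N)^{1/2-\varepsilon}$,
with constants that do not depend on $k$. The upper bound is the main
contribution. With the test of~\cite{dual-test}, it gives an algorithm for
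finding another $k$-th best explanation in the same range
(Theorem~\ref{algorithm}), whose exponent is optimal under ETH for fixed
$k\ge2$ (Theorem~\ref{eth}). The restriction on the theory cannot be dropped
(Theorem~\ref{horn}).

The proof of the upper bound builds on three known ideas. The first is the
covering argument of Yannakakis~\cite{yann} for cliques and stable sets. The
second is to discard known transversals according to the frequency of an
element and to certify the elements of a new one by private edges, as in the
duality algorithms of~\cite{fred-khac,boro-maki,gott-mali,mary}. The third is
the halving predictor of online learning~\cite{litt}. From~\cite{dual-test} we
use only the main statement, and only in Section~\ref{finding}.

\section{Definitions}

A {\em problem of abduction} is a triple $P=\langle H,M,T\rangle$. The
hypotheses $H$ and the manifestations $M$ are disjoint sets of variables, and
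the theory $T$ is a propositional formula. A set $A\subseteq H$ is a
{\em solution}, or explanation, if $A\cup\{T\}$ is consistent and entails every
variable of $M$. The set of solutions is $\SOL(P)$ and the length of $P$ is
$|P|$. Minimality always refers to set containment, and $\log$ is in base two.

The solutions form a convex family: if $A\subseteq A'\subseteq A''$ and $A$ and
$A''$ are solutions, then $A'$ inherits entailment from $A$ and consistency
from $A''$.

\subsection{Layers of Solutions}

Discarding the minimal solutions repeatedly splits $\SOL(P)$ into layers.

\begin{definition}
For $k\ge0$, the layer $\LAYER_k(P)$ is the set of minimal elements of
\[
\SOL(P)\setminus(\LAYER_0(P)\cup\dots\cup\LAYER_{k-1}(P)).
\]
\end{definition}

Layer $0$ holds the best solutions. Layer $1$ is the set
$\mathit{NEXT\_SOL}_\subseteq(P,\SOL_\subseteq(P))$ of~\cite{libe-scha}, that
is, the second-best solutions when all best ones are given. In general, layer
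$k$ holds the $(k+1)$-th best solutions.

The layer of a solution can be read from the solution itself. The {\em slack}
of a solution $A$ is the largest number of hypotheses that can be deleted from
it together:
\[
\slack(A)=\max\{|A\setminus A'| : A'\subseteq A,\ A'\in\SOL(P)\}.
\]

\begin{lemma}
\label{slack}
If $A\subseteq B$ are solutions then $\slack(B)\ge\slack(A)+|B\setminus A|$.
Every solution of slack at least $k$ contains one of slack exactly $k$. The
solutions of slack $k$ are exactly the members of $\LAYER_k(P)$.
\end{lemma}

\proof The first claim holds because every solution contained in $A$ is
contained in $B$. For the second, take a solution of least cardinality inside
the given one and put back $k$ of the deleted hypotheses. The result is a
solution by convexity, and its slack is $k$. By these two claims, the minimal
solutions among those of slack at least $k$ are those of slack $k$. The third
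claim follows by induction on $k$.~\qed

In particular, $|\LAYER_k(P)|\le|H|\cdot|\LAYER_{k-1}(P)|$ for $k\ge1$. Our
concern is the opposite direction.

\subsection{Explicit Problems}

Two kinds of theories are considered, until Section~\ref{horn-section}.

\begin{definition}
A problem is a {\em covering problem} if $T$ is a conjunction of implications
$h\rightarrow m$ with $h\in H$ and $m\in M$. It is {\em explicit} if it is a
covering problem or $T$ is in DNF.
\end{definition}

A theory given by the list of its models is a special case of DNF. Both kinds
reduce to transversals, where a {\em transversal} of a family $\C$ of subsets
of $V$ is a subset of $V$ that meets every member of $\C$.

\begin{lemma}
\label{explicit}
From an explicit problem $P$ one can compute in polynomial time at most $|P|$
sets $V\subseteq H$, each with a family $\C$ of subsets of $V$ satisfying
$|V|+|\C|\le|P|$, such that every solution is contained in some $V$, and the
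solutions contained in $V$ are exactly the transversals of its family.
\end{lemma}

\proof For a covering problem take $V=H$ and, for each manifestation, the set
of hypotheses that imply it.

For a DNF, delete the contradictory conjunctions. For each remaining
conjunction $\delta$, let $V_\delta$ be the set of hypotheses that are not
negated in it. A set $A$ is consistent with $T$ if and only if it is contained
in some $V_\delta$. Since $H\cap M=\emptyset$, it entails $M$ with $T$ if and
only if it is contained in no $V_{\delta'}$ such that some manifestation is not
a conjunct of $\delta'$. Associate with $V_\delta$ the family of the sets
$V_\delta\setminus V_{\delta'}$ for these $\delta'$.~\qed

The slack of a solution depends only on its subsets, so the sets $V$ can be
treated one at a time.

\subsection{Computational Complexity}

The {\em duality problem} receives two families ${\cal H}$ and ${\cal L}$, each
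made of pairwise incomparable subsets of an $n$-element set. It asks whether
${\cal L}$ is the family of the minimal transversals of ${\cal H}$. Two results
about it are used in Section~\ref{finding}, and nowhere else.

\begin{enumerate}
\item With $\mu=2+|{\cal H}|+|{\cal L}|$, duality can be decided
deterministically in time
$2^{O((\log\mu)^{3/2}/\sqrt{\log\log\mu})}(n+1)^{O(1)}$ and polynomial
space~\cite{dual-test}.
\item Under ETH, duality cannot be decided in time $N^{o(\lambda(N))}$, where
$N$ is the size of the input~\cite{koba-etal}.
\end{enumerate}

\section{Number of Solutions}

In this section the solutions below a layer are counted in terms of that layer.
The argument only uses that the members of the layer are transversals, and is
stated in this generality.

\subsection{Narrow Intervals}

\begin{definition}
A {\em pair} on a finite set $V$ consists of two families of subsets of $V$,
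the {\em clauses} $\C$ and the {\em terms} $\D$, such that every clause meets
every term. Its {\em gap} $G$ is the family of the subsets of $V$ that meet
every clause and contain no term.
\end{definition}

The gap is convex. Complementation maps the gap of $(\C,\D)$ onto the gap of
$(\D,\C)$.

\begin{definition}
Let $k\ge1$. An {\em interval} $[A,B]$ is given by a minimal member $A$ and a
maximal member $B$ of $G$ with $A\subseteq B$. It is {\em $k$-narrow} if no
member of $G$ is obtained by adding $k$ new elements to $A$ or by deleting $k$
elements from $B$.
\end{definition}

By convexity, if $[A,B]$ is $k$-narrow then every member of $G$ containing $A$
has fewer than $k$ further elements. In particular $\Delta=B\setminus A$ has
fewer than $k$ elements. The definitions also provide the following clauses and
terms.

\begin{enumerate}
\item For $i\in A$ there is a clause $c_i$ with $c_i\cap A=\{i\}$, since $A$ is
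minimal.
\item For $j\in V\setminus B$ there is a term $t_j$ with $t_j\setminus
B=\{j\}$, since $B$ is maximal.
\item For $I\subseteq B$ with $|I|=k$ there is a clause $c_I$ with $c_I\cap
B\subseteq I$, since $B\setminus I$ contains no term and is not in $G$.
\end{enumerate}

Fix a pair, an order of $V$, a number $k\ge1$, and a number
$N\ge\max(2^{16},|V|+|\C|+|\D|)$. Let $b=\log N$ and let $r$ be a parameter
with $2\le r\le b$. All hidden constants in this subsection are absolute. The
$k$-narrow intervals $[A,B]$ are divided into three types:

\begin{description}
\item[type 1:] some $E\subseteq B$ with $|E|\ge k$ satisfies $|t\cap
E|<|E|/(rk)$ for every term $t$ with $|t\setminus B|=1$;
\item[type 2:] some $E\subseteq V\setminus A$ with $|E|\ge k$ satisfies $|c\cap
E|<|E|/(rk)$ for every clause $c$ with $|c\cap A|=1$;
\item[type 3:] neither condition holds.
\end{description}

Complementation exchanges types 1 and 2. The intervals of each type are counted
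by giving them short descriptions. In type 1 the terms next to $B$ cover little
of $E$, and this forces the clauses to cover almost everything outside $B$.

\begin{lemma}
\label{cover}
If $[A,B]$ has type 1, every nonempty $Z\subseteq V\setminus B$ is covered by
at most $1+\log|Z|/\log r$ clauses, each having at most $k$ elements in $B$.
\end{lemma}

\proof Let $E$ witness the type, and let $I$ be a uniformly random $k$-element
subset of $E$. For $j\in Z$, the nonempty set $c_I\cap t_j$ is contained in
$I\cup\{j\}$. Therefore $j\notin c_I$ implies that $I$ meets $t_j$, an event of
probability at most $k|t_j\cap E|/|E|<1/r$. Some $c_I$ thus leaves fewer than
$|Z|/r$ elements of $Z$ uncovered. Repeat on the uncovered elements.~\qed

Covering all of $V\setminus B$ in this way may take too many clauses. The next
proof uses the terms to predict $A$, and covers only the errors.

\begin{lemma}
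\label{type-one}
There are at most $N^{O(\sqrt{b/\log r}+k)}$ intervals of type 1, and the same
bound holds for type 2.
\end{lemma}

\proof By symmetry it suffices to consider an interval $[A,B]$ of type 1. Set
\[
a=\sqrt{b/\log r},\qquad L=\sqrt{b\log r},\qquad\theta=2^{-L},
\]
so that $aL=b$, $L=a\log r$ and $a\ge1$. The proof has three steps: a scan that
predicts $A$ with few errors, a description of the errors, and the recovery of
$A$.

\medskip
The scan visits $V$ in order. It keeps a family $\F$ of terms, initially $\D$,
and stops early if $\F$ is empty. At an element $v$ it predicts $v\in A$ if at
least $\theta|\F|$ members of $\F$ contain $v$, and $v\notin A$ otherwise.
After a correct prediction $\F$ is unchanged. After an error, only the terms
that agree with $A$ on $v$ are kept.

Let $R$ be the set of errors in $A$ and $S$ the set of errors outside $A$. An
error in $R$ multiplies $|\F|$ by less than $\theta$, and one in $S$ by at most
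$1-\theta$. Since $\F$ is nonempty before each error,
\[
|R|\le a+1,\qquad |S|\le1+2^L\ln N\le b\,2^L\le2^{2L}.
\]
The last inequality holds because $b\ge16$ and $L\ge\sqrt b$.

\medskip
By Lemma~\ref{cover}, the set $S\setminus B$ is covered by $s\le2a+1$ clauses
having at most $k$ elements in $B$ each. Let $W$ be the union of these clauses
and $\Delta$. Then $S\subseteq W$ and $|W\cap A|\le ks$.

The description lists $\Delta$, the set $R$ and these $s$ clauses. It also
contains a word that tells, for each element of $W$ that the scan predicts to
be in $A$, whether it is. These data allow the scan to be replayed. Indeed, a
negative prediction is wrong exactly on $R$, a positive prediction outside $W$
is correct, and the word settles the other cases.

The word has at most $ks$ letters ``yes'' and at most $2^{2L}$ letters ``no''.
It is determined by the lengths of the at most $ks+1$ possibly empty runs of
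``no'' that the letters ``yes'' delimit. The number of possible words is
therefore at most
\[
(2^{2L}+2)^{ks+1}=2^{O(kaL)}=N^{O(k)}.
\]

\medskip
If the scan visits all of $V$, the replay yields $A$. Otherwise $\F$ has become
empty, which means that every term meets $S$ or omits an element of $R$. In
this case add to the description the clauses $c_i$ for $i\in R$, and define
\[
A'=V\setminus\Bigl(S\cup\bigcup_{i\in R}(c_i\setminus\{i\})\Bigr).
\]
This set contains $A$, so it meets every clause. A term inside $A'$ would avoid
$S$. It would also contain $R$, because it meets each $c_i$ and can only do so
at $i$. No such term exists, and so $A'\in G$. Since the interval is
$k$-narrow, $A'\setminus A$ has fewer than $k$ elements. Listing them
determines $A$, and then $B=A\cup\Delta$.

Apart from the word, the description names $O(a+k)$ elements and clauses. There
are thus $N^{O(a+k)}$ descriptions.~\qed

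In type 3, both the elements of $B$ and those outside $A$ can be covered, but
slowly. A first rough count provides a predictor, which then improves the
count.

\begin{lemma}
\label{type-three}
There are at most $N^{O(rk\log(kb))}$ intervals of type 3.
\end{lemma}

\proof Call {\em piece} a singleton, or a clause or term with one element
deleted. There are at most $N^2$ pieces. Let $[A,B]$ have type 3.

Since it does not have type 1, for every $E\subseteq B$ with $|E|\ge k$ some
term with exactly one element outside $B$ contains at least $|E|/(rk)$ elements
of $E$. Deleting the outside element gives a piece contained in $B$. Choose
such pieces greedily until fewer than $k$ elements are uncovered, and cover
those by singletons. This proves the first of the following two facts. The
second follows in the same way from the failure of type 2.

\begin{enumerate}
\item Every nonempty $E\subseteq B$ is covered by at most $k+rk\ln|E|$ pieces
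contained in $B$.
\item Every nonempty $E\subseteq V\setminus A$ is covered by at most
$k+rk\ln|E|$ pieces disjoint from $A$.
\end{enumerate}

Let ${\cal S}$ be the family of the lower ends of all intervals of type 3. By
the second fact, the complement of each member of ${\cal S}$ is a union of at
most $2rkb$ pieces. Hence $\log|{\cal S}|\le6rkb^2$.

Visit $V$ in order, and predict whether $v\in A$ by a majority vote of the
members of ${\cal S}$ that agree with $A$ on all earlier elements. Ties are
broken in a fixed way. Each error at least halves the number of voters, and $A$
always remains one of them. The errors are therefore at most $6rkb^2$.

By the two facts, the errors in $A$ are contained in a set $Y\subseteq B$, and
the other errors in a set $Z$ disjoint from $A$, where both $Y$ and $Z$ are
unions of $O(rk\log(kb))$ pieces. The set $A$ can be rebuilt from $Y$, $Z$ and
$\Delta$: going through $V$ in order, accept the elements of
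$Y\setminus\Delta$, reject those of $Z$, and follow the vote on all others.
This also determines $B$. There are $N^{O(rk\log(kb))}$ choices of $Y$, $Z$ and
$\Delta$.~\qed

The parameter $r$ can now be chosen.

\begin{lemma}
\label{narrow}
The number of $k$-narrow intervals is at most
$N^{O(\sqrt{\log N}+k\log(k\log N))}$. If $0<\varepsilon<1/2$ and $k\le(\log
N)^{1/2-\varepsilon}$, it is at most $N^{K\lambda(N)}$, where $K$ depends only
on $\varepsilon$.
\end{lemma}

\proof Add the bounds of Lemmas~\ref{type-one} and~\ref{type-three}. The first
claim is the case $r=2$. For the second take $r=\max(2,b^{\varepsilon/2})$.
Then $\sqrt{b/\log r}\le\sqrt{2/\varepsilon}\,\lambda(N)$, and
$rk\log(kb)=O(b^{1/2-\varepsilon/2}\log b)$ is also bounded by a multiple of
$\lambda(N)$ that depends only on $\varepsilon$.~\qed

\subsection{Upper Bound}

Taking a layer as the family of terms gives the main result. Its case $k=1$
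bounds the best solutions by the second-best.

\begin{theorem}
\label{upper}
Let $P$ be an explicit problem, $k\ge1$, and
$N\ge\max(2^{16},|P|+|\LAYER_k(P)|)$. For every fixed $0<\varepsilon<1/2$, if
$k\le(\log N)^{1/2-\varepsilon}$ then
\[
|\LAYER_0(P)|+\dots+|\LAYER_{k-1}(P)|\le N^{O(\sqrt{\log N/\log\log N})},
\]
with a constant depending only on $\varepsilon$. With no restriction on $k$,
the sum is at most $N^{O(\sqrt{\log N}+k\log(k\log N))}$.
\end{theorem}

\proof Take a set $V$ and its family $\C$ from Lemma~\ref{explicit}, and let
$\D$ be the family of the members of $\LAYER_k(P)$ contained in $V$. These are
transversals of $\C$, so $(\C,\D)$ is a pair. By Lemma~\ref{slack}, its gap
consists of the solutions in $V$ of slack less than $k$.

Every interval $[A,B]$ of this gap is $k$-narrow. Indeed, adding $k$ elements
to $A$ produces a solution of slack at least $k$, while deleting $k$ elements
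from $B$ produces no solution. Every member of the gap lies between the ends of
some interval, and fewer than $2^k$ sets lie between the ends of each. Apply
Lemma~\ref{narrow} and sum over the at most $N$ sets $V$.~\qed

\subsection{Lower Bound}

The exponent cannot be improved, already for covering problems. The following
problems have many long best solutions, each of which is replaced by a short
solution as soon as a hypothesis is added. The device is in the spirit of the
padding in the reduction of Kobayashi, Kurita and Wasa~\cite{koba-etal}, on
which Elbassioni~\cite{elba} also builds. What is needed here is its effect on
the layers.

\begin{theorem}
\label{lower}
For every prime $q\ge5$ there is a covering problem $P$ such that, for every
$1\le k\le\sqrt q$, the layer $\LAYER_k(P)$ is nonempty, the number
$N=|P|+|\LAYER_k(P)|$ is $q^{\Theta(q)}$, and
\[
|\LAYER_0(P)|\ge q^{q\lfloor\sqrt q\rfloor}
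=N^{\Omega(\sqrt{\log N/\log\log N})}.
\]
All hidden constants are absolute.
\end{theorem}

\proof Let $d=\lfloor\sqrt q\rfloor$ and let $\mathbb{F}$ be the field with $q$
elements. The hypotheses are the pairs $(y,p)$, where $y\in\mathbb{F}$ and $p$
is a polynomial over $\mathbb{F}$ of degree less than $d$. Those with the same
$y$ form {\em block} $y$. There is a manifestation $m_{x,\gamma}$ for every
$x\in\mathbb{F}$ and every function $\gamma:\mathbb{F}\rightarrow\mathbb{F}$.
The theory contains
\[
(y,p)\rightarrow m_{x,\gamma}\qquad
\mbox{whenever } y=x \mbox{ or } p(x)\ne\gamma(y).
\]
Thus $|H|=q^{d+1}$, $|M|=q^{q+1}$ and $|P|=q^{\Theta(q)}$.

Say that $A\subseteq H$ {\em serves} $x$ if it meets block $x$, or contains two
hypotheses $(y,p)$ and $(y,p')$ with $p(x)\ne p'(x)$. In both cases $A$ implies
$m_{x,\gamma}$ for every $\gamma$. If $A$ does not serve $x$, the polynomials
of $A$ in each block $y$ have a common value at $x$. Taking it as $\gamma(y)$,
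with any value on the blocks that $A$ misses, gives a manifestation that $A$
does not imply. The solutions are therefore the sets that serve every $x$.

A set with at most one hypothesis per block is a solution if and only if it
meets all blocks. The $q^{dq}$ sets with exactly one hypothesis per block are
thus minimal solutions.

Every other solution $A$ contains two hypotheses of the same block. Their
polynomials agree on at most $d-1$ points, so these two hypotheses serve all
other points. Each remaining point is served by at most two hypotheses of $A$.
Hence $A$ contains a solution of size at most $2d$, and
$\slack(A)\ge|A|-2d$.

For $1\le k\le d$, the members of $\LAYER_k(P)$ consequently have size at most
$3d$. Their number is at most $(q^{d+1}+1)^{3d}=q^{O(q)}$. The layer is
nonempty, since it contains any solution of least cardinality with $k$
hypotheses added. Finally, $N=q^{\Theta(q)}$ gives
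$\lambda(N)=\Theta(\sqrt q)$.~\qed

For large $q$, the range $k\le\sqrt q$ includes all $k\le(\log
N)^{1/2-\varepsilon}$. The first bound of Theorem~\ref{upper} is thus tight
throughout its range. It also follows, with no complexity assumption, that a
method generating all best solutions on its way to the second-best cannot run
in time polynomial in the sizes of its input and output.

\section{Finding Another Solution}
\label{finding}

In this section some members of $\LAYER_k(P)$ are given, and the task is to
find another or to report that none exists. The solutions of the earlier layers
are not given. The algorithm goes through the gap left by the given solutions.
This gap may be exponentially large, but Lemma~\ref{narrow} limits how much of
it can be visited without success.

\begin{lemma}
\label{listing}
The gap of a pair with $|V|+|\C|+|\D|\le N$ can be listed without repetitions
with delay $N^{O(\lambda(N))}$ and in space polynomial in $N$.
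\end{lemma}

\proof The gap is empty if and only if the minimal terms are exactly the
minimal transversals of the minimal clauses. This is an instance of duality,
apart from the trivial cases where a family is empty or contains the empty set.

For disjoint $Y,Z\subseteq V$, consider the families
\[
\{c\setminus Z: c\in\C,\ c\cap Y=\emptyset\},\qquad
\{t\setminus Y: t\in\D,\ t\cap Z=\emptyset\}.
\]
They form a pair on $V\setminus(Y\cup Z)$, because the intersection of such a
clause $c$ with such a term $t$ avoids both $Y$ and $Z$. The gap of this pair
is nonempty if and only if some member of the original gap contains $Y$ and
avoids $Z$. The test of~\cite{dual-test} decides this in time
$N^{O(\lambda(N))}$. A depth-first search that fixes one element at a time and
enters only nonempty branches makes $O(|V|+1)$ tests between outputs.~\qed

\begin{theorem}
\label{algorithm}
Fix $0<\varepsilon<1/2$. Given an explicit problem $P$, a number $k\ge1$ and a
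list of members of $\LAYER_k(P)$, one can find another member, or establish
that none exists, deterministically in time $N^{O(\lambda(N))}$ and space
polynomial in $N$. Here $N\ge2^{16}$ is any bound on the size of the input such
that $k\le(\log N)^{1/2-\varepsilon}$.
\end{theorem}

\proof Treat in turn each set $V$ and family $\C$ of Lemma~\ref{explicit}. Let
$\D$ be the family of the given solutions contained in $V$, and $G$ the gap of
$(\C,\D)$. The members of a layer are pairwise incomparable, so every missing
member of $\LAYER_k(P)$ contained in $V$ is in $G$.

List $G$ by Lemma~\ref{listing}. For each listed set $X$, compute a minimal
$A\subseteq X$ and a maximal $B\supseteq X$ in $G$. By convexity this can be
done one element at a time. Then test whether $[A,B]$ is $k$-narrow by trying
all sets of $k$ elements, in time $N^{k+O(1)}$.

If the interval is not $k$-narrow, the test has found a member of $G$ of slack
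at least $k$: either $B$, or $A$ with $k$ elements added. Delete elements from
it as long as it remains a solution of slack at least $k$, a condition that is
again checked in time $N^{k+O(1)}$. By Lemma~\ref{slack} the result is in
$\LAYER_k(P)$. It is not in the given list, because members of $G$ contain no
term. Output it and stop.

If the interval is $k$-narrow then $\slack(X)\le\slack(B)<k$, and the listing
continues. When it ends, no missing member is contained in $V$.

Fewer than $2^k$ sets lie between the ends of a $k$-narrow interval. By
Lemma~\ref{narrow}, at most $N^{O(\lambda(N))}$ sets are therefore listed
before the algorithm stops or moves to the next $V$. Since $k=O(\lambda(N))$,
each takes time $N^{O(\lambda(N))}$. None of them needs to be stored.~\qed

Repeating the algorithm from the empty list generates the whole layer. For
fixed $k$ this takes time $N^{O(\lambda(N))}$, where $N$ is the size of the
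problem plus that of this layer alone. The exponent of
Theorem~\ref{algorithm} is the best possible under ETH.

\begin{theorem}
\label{eth}
Fix $k\ge1$. Under ETH, no algorithm decides in time $N^{o(\lambda(N))}$
whether a given list of members of $\LAYER_k(P)$ is complete, even for covering
problems. Here $N$ is the size of the input.
\end{theorem}

\proof The proof is a polynomial-time reduction from duality, to which the
result of~\cite{koba-etal} applies. Let ${\cal H}$ and ${\cal L}$ be families
of subsets of $V$. We may assume that all members of ${\cal L}$ are minimal
transversals of ${\cal H}$, as this is checked in polynomial time.

Let $H=V\cup Z$, where $Z$ is a set of $k$ new hypotheses. Introduce a
manifestation for each member of ${\cal H}$, implied by its elements. The given
list consists of the solutions of slack exactly $k$ obtained by adding $k$
hypotheses to a member of ${\cal L}$. For fixed $k$ it is computed in
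polynomial time.

Every member of $\LAYER_k(P)$ is a minimal transversal plus $k$ hypotheses, so
the list is complete if ${\cal L}$ is. Conversely, let $A$ be a minimal
transversal outside ${\cal L}$. The only minimal transversal inside $A\cup Z$
is $A$. Hence $A\cup Z$ has slack $k$ and is missing from the list.~\qed

\section{Horn Theories}
\label{horn-section}

The previous results depend on the form of the theory. They fail once two
hypotheses may jointly imply a manifestation.

\begin{theorem}
\label{horn}
Fix $k\ge1$, and consider theories made of definite Horn clauses with at most
three literals. For every $s\ge3$ there is such a problem, of size polynomial
in $s$, with $|\LAYER_0(P)|\ge2^s$ and $|\LAYER_k(P)|\le(2s)^{k+2}$. For these
theories, deciding whether a given list omits a member of $\LAYER_k(P)$ is
{\rm NP}-complete.
\end{theorem}

\proof Take hypotheses $p_i$ and $q_i$ and a manifestation $m_i$ for $1\le i\le
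s$. The theory contains $p_i\rightarrow m_i$ and $q_i\rightarrow m_i$, and
$p_i\wedge q_i\rightarrow m$ for every manifestation $m$. The $2^s$ sets with
exactly one of $p_i$ and $q_i$ for each $i$ are minimal solutions. Every other
solution contains some $\{p_i,q_i\}$, which is a solution of least cardinality.
The members of $\LAYER_k(P)$ therefore have $k+2$ elements. This proves the
first claim.

For hardness, let $\varphi$ be a CNF over $x_1,\dots,x_s$. Add a manifestation
for each of its clauses. It is implied by $p_i$ if the clause contains $x_i$,
by $q_i$ if the clause contains $\neg x_i$, and by every $p_i\wedge q_i$. Add
also a set $Z$ of $k$ hypotheses that imply nothing. The given list consists of
all sets of $k+2$ hypotheses containing some $\{p_i,q_i\}$. These are exactly
the members of $\LAYER_k(P)$ that contain such a pair.

A solution containing no such pair consists of a model of $\varphi$ and a
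subset of $Z$. Conversely, a model of $\varphi$ together with all of $Z$ has
slack $k$. The list thus omits a member if and only if $\varphi$ is
satisfiable. Membership in NP holds because, for Horn theories and fixed $k$,
whether a set is a solution of slack $k$ is decided in polynomial time.~\qed

\section{Conclusions}

For covering problems and theories in DNF, the second-best explanations can be
superpolynomially fewer than the best, and the exponent of the largest
discrepancy has order $\sqrt{\log N/\log\log N}$. This is the same order that
governs the time for testing duality under ETH, but here it appears in an
unconditional count. It does not change when the second layer is replaced by a
later one, up to depth $(\log N)^{1/2-\varepsilon}$.

Two questions remain open. The first concerns deeper layers, for which
Theorem~\ref{upper} gives only a bound that grows with $k$ and that we do not
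know to be tight. The second is whether finding another second-best explanation
of a covering problem reduces to duality in polynomial time. The algorithm of
Theorem~\ref{algorithm} is not such a reduction, since on the problems of
Theorem~\ref{lower}, given the complete list of second-best explanations, it
visits superpolynomially many best ones.

\end{document}
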